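# A Tight Quadratic Lower Bound for Single Machine Scheduling with a Resumable Non-Availability Interval

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider minimizing the total weighted completion time of $n$ jobs on a single machine with one non-availability interval, where all data are integers of size at most $U$. Dynamic programming takes time linear in $U$ if the interrupted job must restart, and quadratic in $U$ if it may resume. We prove that the resumable problem has no algorithm with running time $n^{O(1)}U^{2-\delta}$, $\delta>0$, unless satisfiability of branching programs can be decided exponentially faster than by exhaustive search. The Strong Exponential Time Hypothesis excludes such a speed-up, and so does its weaker version for clauses of unbounded length. The same tight conditional bound holds for scheduling one floating maintenance period and for a problem with two competing agents.

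**Keywords** Single machine scheduling · Total weighted completion time · Availability constraints · Scheduling agents · Pseudopolynomial algorithms · Conditional lower bounds

## 1 Introduction

We are given $n$ jobs and one machine. Job $j$ has processing time $p_j$ and weight $w_j$, and the goal is to minimize $\sum w_jC_j$, where $C_j$ is its completion time. The machine has to stop once, for $\Delta$ time units. Following Kellerer and Strusevich [10], we distinguish three problems.

- In problem $1|h(1),N\text{-}res|\sum w_jC_j$ the stop is a given interval $[s,s+\Delta]$, and a job interrupted at time $s$ starts again from the beginning.
- In problem $1|h(1),Res|\sum w_jC_j$ the interval is also given, but the interrupted job keeps the work already done.
- In problem $1|C_{MP}\le d|\sum w_jC_j$ no job is interrupted. The stop is a maintenance period that may be placed anywhere, so long as it ends by $d=s+\Delta$.

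The last problem is also the two-agent problem of Agnetis et al. [3] in which the second agent has one job and a bound on its completion time. All data are positive integers, and $U$ denotes the largest of the numbers $p_j$, $w_j$ and $d$.

In [10] the non-resumable problem is written as a symmetric quadratic knapsack problem and solved, after sorting, in $O(ns)$ time. The other two problems do not fit that formulation directly, and the dynamic program given for them has an additional state variable. They can be solved in $O(n\log n+ns^2)$ time by trying every start time of the maintenance period. We ask whether the second factor of $s$ is necessary.

Our answer rests on an assumption about satisfiability. A (nondeterministic) *branching program* on $\nu$ Boolean variables is an acyclic digraph with a start node and an accepting node, whose $\mu$ arcs are labeled by literals. An assignment satisfies the program if it makes all literals true on some path from the start node to the accepting node.

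**Hypothesis (BP)** *There is no $\delta>0$ for which satisfiability of branching programs can be decided in $\mu^{O(1)}2^{(1-\delta)\nu}$ time.*

Hypotheses of this type were proposed by Abboud et al. [2]. A formula in conjunctive normal form is a branching program, with one bundle of parallel arcs per clause. Thus (BP) follows from the Strong Exponential Time Hypothesis (SETH) [8], and also from its weaker version with clauses of unbounded length. It assumes nothing specifically about clauses of bounded length, whose hardness has recently been questioned; see the discussion in [9].

We prove that under (BP) neither $1|h(1),Res|\sum w_jC_j$ nor $1|C_{MP}\le d|\sum w_jC_j$ can be solved in $n^{O(1)}U^{2-\delta}$ time for any $\delta>0$. Under this hypothesis the best exponent of $U$ is therefore exactly 2, and allowing the interrupted job to resume makes the problem strictly harder. We know of no earlier bound with an exponent above 1 for these problems. Related results are reviewed in Sect. 4.

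The difficulty is that a schedule is subject to only one knapsack constraint, which can check about $\log U$ bits, whereas we must encode $2\log U$ variables. We use the objective function instead. If jobs are viewed as vectors $(p_j,w_j)$, its quadratic part is twice the signed area of a polygon. We construct an isoperimetric inequality whose equality cases form a family with two parameters, and we store half of the variables in each parameter.

Section 2 reduces satisfiability to a path problem with an area term. Section 3 turns that problem into a knapsack problem, and Sect. 4 turns the knapsack problem into a scheduling problem. Section 5 lists open questions. Auxiliary symbols are local to each section.

## 2 Area Path Problem

For plane vectors write $(a,b)\wedge(a',b')=ab'-a'b$.

An instance of the *Area Path Problem*, or problem (APP), is a digraph with vertex layers $0,\dots,R$, each of at most $V$ vertices. Layer $0$ consists of a source and layer $R$ of a sink. Arcs lead from one layer to the next, and there are no parallel arcs. Each arc has an integer vector with entries in $[-N,N]$ and an integer cost in $[-N^2,N^2]$. The question is whether some source–sink path, with vectors $g_1,\dots,g_R$ and costs $c_1,\dots,c_R$, satisfies $\Phi\le0$, where

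$$\Phi=\sum_j c_j+\sum_{i<j}g_i\wedge g_j. \tag{1}$$

In this section we encode $\nu$ variables with $N$ close to $2^{\nu/2}$. We first develop two tools.

### 2.1 A Graph that Computes Squares

We need a small graph with arc lengths and costs in which the cost of every path is at least the square of its length. Paths that attain equality should display the digits of their length.

The recursion below is modeled on the lower bounds for parametric shortest paths due to Carstensen [5] and to Mulmuley and Shah [12]; see also [6]. From them we take the idea that all levels of the recursion share one additive register. Our additional requirement is that the extreme paths lie exactly on a parabola and have small lengths.

Fix positive integers $k$ and $D$, put $H=kD$, and take an integer $W\ge32H$. Let $W_i=W^{k-i}$. The *value* of integer digits $d_1,\dots,d_i\in[-D,D]$ is $\sum_{j\le i}d_jW_j$. Different sequences of $i$ digits have values at least $W_i$ apart.

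Let $I=\{-H,\dots,H\}$. For $0\le i\le k$ and a function $\alpha:I\to\mathbb Z$ with $|\alpha|\le W_i/4$, we define a layered graph $G_i(\alpha)$. Each vertex layer is a copy of $I$, and we call the current element of $I$ the *register*.

The graph $G_0(\alpha)$ has one layer of arcs $h\to h$, of length $\alpha(h)$ and cost $\alpha(h)^2$. For $i\ge1$ put

$$\alpha'(h)=2\alpha(h)-2W_ih,\qquad \alpha''(h)=2W_ih .$$

Both functions are bounded in absolute value by $3HW_i\le W_{i-1}/4$. The graph $G_i(\alpha)$ is the concatenation

$$G_{i-1}(\alpha'),\quad\text{first link},\quad G_{i-1}(\alpha''),\quad G_{i-1}(\alpha''),\quad\text{second link},\quad G_{i-1}(\alpha'),$$

with all lengths and costs in the four copies divided by 4. For all $h,h'\in I$ with $|h'-h|\le D$, the first link has an arc $h\to h'$ and the second link has an arc $h'\to h$. Both arcs have length 0 and cost $-(\alpha'(h)-\alpha''(h'))^2/8$.

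The $i$ *reading layers* of $G_i(\alpha)$ are those of the first copy, followed by the first link. The *digits* of a path through the graph are the increments of the register in the reading layers. A path of length $\ell$ and cost $c$ has *excess* $c-\ell^2$. A path that starts with register $h$ is *exact* if it ends with register $h$, its excess is zero, and its length is $\alpha(h)$ plus the value of its digits.

**Lemma 1** *Every path through $G_i(\alpha)$ is exact or has excess at least $W_i^2/16$. If $|h|\le(k-i)D$, then every sequence of $i$ digits occurs on an exact path that starts with register $h$.*

*Proof* For $i=0$ all paths are exact. Let $i\ge1$, and let $\ell_j$ and $e_j$, $1\le j\le4$, be the lengths and excesses of the four subpaths before division by 4. Write the two link costs as $-b_1^2/8$ and $-b_2^2/8$, where $b_1,b_2$ are the corresponding differences of $\alpha'$ and $\alpha''$. The excess of the whole path equals

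$$\frac14\sum_{j=1}^4e_j+\frac{(\ell_1-\ell_2)^2-b_1^2}{8}+\frac{(\ell_4-\ell_3)^2-b_2^2}{8}+\frac{(\ell_1+\ell_2-\ell_3-\ell_4)^2}{16}. \tag{2}$$

Since $|b_1|,|b_2|\le6HW_i$, the links subtract at most $9H^2W_i^2$.

If some subpath is not exact, the first sum contributes at least $W_{i-1}^2/64$. If all four are exact but the first two have different digits, then $|\ell_1-\ell_2|\ge W_{i-1}-|b_1|\ge W_{i-1}/2$. The same applies to the last two. In each of these cases the excess is at least

$$W_{i-1}^2/64-9H^2W_i^2\ge7H^2W_i^2 .$$

In the remaining case all subpaths are exact, the digits of the first two have a common value $x$, and those of the last two have a common value $x'$. Let the links be $h\to h'$ and $h'\to h''$. Only the last term of (2) survives, and

$$\frac{\ell_1+\ell_2}{2}=x+W_i(h'-h)+\alpha(h),\qquad \frac{\ell_3+\ell_4}{2}=x'+W_i(h'-h'')+\alpha(h'').$$

If $x=x'$ and $h=h''$, the path is exact. Otherwise these two numbers differ by at least $W_i-2\cdot W_i/4$, and the excess is at least $W_i^2/16$.

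For the second statement take $h'=h+d_i$ and $h''=h$, and apply the induction hypothesis in all four copies. $\square$

Let $G$ be the graph $G_k(0)$ with lengths multiplied by $4^k$ and costs by $16^k$. It has $O(4^k)$ layers. Its arc lengths are integers of absolute value at most $(4W)^k$, and its arc costs have absolute value at most $(4W)^{2k}$. The length of an exact path in $G$ is $4^k$ times the value of its digits. Every other path has excess at least 1.

### 2.2 An Isoperimetric Inequality

The second tool is a discrete form of Wirtinger's inequality, proved by the classical method of dividing by a positive solution. We give the details because we need a quantitative gap.

For $\mu\ge3$ define

$$F_j=(2,2j)\quad(1\le j\le\mu),\qquad P_j=\frac12\Big(\sum_{i\le j}F_i-\sum_{i>j}F_i\Big)\quad(0\le j\le\mu).$$

These are integer vectors with entries of absolute value at most $\mu^2$. They satisfy $P_j-P_{j-1}=F_j$ and $P_\mu=-P_0$. Moreover,

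$$P_{j-1}\wedge F_j=P_j\wedge F_j=2\sum_{i=1}^{\mu}|j-i|\in[1,\mu^2].$$

Extend the sequence by $F_{\mu+1}=-F_1$, and put

$$\kappa_j=\frac1{P_j\wedge F_j},\qquad \lambda_j=\kappa_j\kappa_{j+1}\,(F_j\wedge F_{j+1})\qquad(1\le j\le\mu),$$

where $\kappa_{\mu+1}=\kappa_1$. Then $4\mu^{-4}\le\lambda_j\le4\mu$, and $\lambda_j$ has denominator at most $\mu^4$. For real numbers $x_0,\dots,x_\mu$ with $x_0=-x_\mu$ let

$$\Psi(x)=\sum_{j=1}^{\mu}\kappa_j(x_j-x_{j-1})^2-\sum_{j=1}^{\mu}\lambda_jx_j^2 .$$

**Lemma 2** *We have $\Psi(x)\ge0$, with equality if and only if there is $\xi\in\mathbb R^2$ such that $x_j=P_j\cdot\xi$ for all $j$. If all $2x_j$ are integers and $\Psi(x)>0$, then $\Psi(x)\ge\mu^{-12}/16$.*

*Proof* Both $P_j\wedge\kappa_jF_j$ and $P_j\wedge\kappa_{j+1}F_{j+1}$ equal 1, so $\kappa_jF_j-\kappa_{j+1}F_{j+1}$ is parallel to $P_j$. Taking its wedge product with $\kappa_jF_j$ determines the factor:

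$$\kappa_jF_j-\kappa_{j+1}F_{j+1}=\lambda_jP_j. \tag{3}$$

By (3), the gradient of $\Psi$ vanishes at every sequence $(P_j\cdot\xi)$. Hence subtracting such a sequence from $x$ does not change $\Psi(x)$. Subtract the one with $\xi=(-x_0/\mu,0)$, so that $x_0=x_\mu=0$ afterwards.

The sequence $y_j=P_0\wedge P_j$ also has the form $(P_j\cdot\xi)$. It vanishes at $j=0$ and $j=\mu$, and otherwise consists of integers in $[1,2\mu^4]$. Equation (3) gives

$$\kappa_jy_{j-1}+\kappa_{j+1}y_{j+1}=(\kappa_j+\kappa_{j+1}-\lambda_j)y_j\qquad(0<j<\mu).$$

Comparing coefficients, we obtain

$$\Psi(x)=\sum_{j=2}^{\mu-1}\frac{\kappa_j\,(x_jy_{j-1}-x_{j-1}y_j)^2}{y_{j-1}y_j}.$$

This sum is non-negative, and it vanishes exactly when $x$ is proportional to $y$. If the original entries were multiples of $1/2$, the new ones are multiples of $1/(2\mu)$. A non-zero term is then at least $\mu^{-2}(2\mu)^{-2}(2\mu^4)^{-2}=\mu^{-12}/16$. $\square$

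### 2.3 Simulating a Branching Program

From now on $k$ is a constant, and $\mathrm{poly}(\mu)$ denotes a polynomial that may depend on $k$.

**Lemma 3** *Given a branching program with $\nu$ variables and $\mu\ge3$ arcs, let $B=2^{\lceil\nu/(2k)\rceil}$. One can construct an instance of problem (APP) with*

$$R\le\mathrm{poly}(\mu),\qquad V\le\mathrm{poly}(\mu)B^3,\qquad N\le\mathrm{poly}(\mu)B^k$$

*whose answer is positive if and only if the program is satisfiable. The construction takes $\mathrm{poly}(\mu)B^{O(1)}$ time, with an absolute constant in the exponent of $B$.*

*Proof* Add unused variables and split the variables into $k$ equal blocks, so that an assignment is a list $\xi_1,\dots,\xi_k\in\{0,\dots,B-1\}^2$. Attach an unlabeled loop to the accepting node. An accepting path may then be taken to have exactly $\mu$ steps.

Use the graph $G$ with $D=2\mu^2B$ and $W=32k\mu^4D$. Let $A_j$ be the matrix with rows $F_j$ and $P_j$, so that $1\le|\det A_j|\le\mu^2$.

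The instance consists of $\mu$ rounds. The vertices between rounds are the nodes of the program. Only the start node precedes round 1, and only the accepting node follows round $\mu$. Each round has two copies of $G$ and two further layers, which determines $R$. Put $\Gamma=32R\mu^{12}$. Below, to *remember* a value means to make it part of the name of the vertex.

**Round $j$**

1. One layer chooses a program arc that leaves the current node. It also chooses a number $r\in[0,1)$ whose denominator divides that of $\lambda_j$. Both choices are remembered during the round. Let $i$ be the block of the variable on the chosen arc, with $i=1$ for the loop.
2. A copy of $G$ is entered with register 0. An arc of length $\ell$ and cost $c$ receives the vector $(\ell,0)$ and the cost $\Gamma\kappa_jc$.
3. A second copy of $G$ follows. Here we remember a number $\varphi\in[0,1)$ that starts at $r$ and is required to end at 0. An arc of length $\ell$ and cost $c$ replaces $\varphi$ by the fractional part $\varphi'$ of $\varphi-\Gamma\lambda_j\ell$. It receives the integer vector $(0,\varphi-\varphi'-\Gamma\lambda_j\ell)$ and the cost $\Gamma\lambda_jc-2r\ell$.
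4. The $i$-th digits of the two copies are remembered as a column $\mathbf d$. A final layer leads to the head of the chosen program arc. Unless that arc is the loop, this step is allowed only if $A_j^{-1}\mathbf d$ belongs to $\{0,\dots,B-1\}^2$ and, as an assignment to block $i$, makes the literal true.

The arcs in Steps 1 and 4 have vector and cost zero. There are no parallel arcs. A vertex stores a register, at most two digits, and one of $\mathrm{poly}(\mu)$ other values. The bounds on $R$, $V$, $N$ and the construction time follow. For the moment the costs are rational.

Consider a source–sink path. In round $j$, let $u_j,z_j$ be its lengths in the two copies of $G$, let $e_j,e'_j$ be the excesses, and let $r_j$ be the number chosen in Step 1. Put

$$x_j=\frac12\Big(\sum_{i\le j}u_i-\sum_{i>j}u_i\Big),$$

so that $u_j=x_j-x_{j-1}$ and $x_0=-x_\mu$. The vertical vectors of round $j$ sum to $(0,r_j-\Gamma\lambda_jz_j)$. Hence the second sum in (1) equals $\sum_j2x_j(r_j-\Gamma\lambda_jz_j)$, and

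$$\frac{\Phi}{\Gamma}=\sum_j(\kappa_je_j+\lambda_je'_j)+\Psi(x)+\sum_j\Big(\lambda_j(z_j-x_j)^2-\frac{2r_j}{\Gamma}(z_j-x_j)\Big). \tag{4}$$

If $z_j\ne x_j$, then $|z_j-x_j|\ge1/2$, and the $j$-th term of the last sum is at least $(\lambda_j-4/\Gamma)/4\ge\mu^{-4}/2$. By Lemmas 1 and 2, either $\Phi=0$ or $\Phi\ge\Gamma\mu^{-12}/16=2R$. The first case occurs exactly when all subpaths are exact and, for some $\xi\in\mathbb R^2$,

$$(u_j,z_j)^{T}=4^kA_j\xi\qquad\text{for all } j. \tag{5}$$

Suppose that $\xi_1,\dots,\xi_k$ satisfies the program. Follow an accepting path. In round $j$ use exact subpaths whose $i$-th digits are the entries of $A_j\xi_i$, and let $r_j$ be the fractional part of $\Gamma\lambda_jz_j$. All tests succeed, and (5) holds with $\xi=\sum_i\xi_iW_i$.

Conversely, let $\Phi=0$. Let $\mathbf d_{ji}$ be the column of $i$-th digits in round $j$, and put $\xi_{ji}=A_j^{-1}\mathbf d_{ji}$. By (5), any two rounds $j,j'$ satisfy

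$$\sum_i\det A_j\det A_{j'}\,(\xi_{ji}-\xi_{j'i})\,W^{k-i}=0 .$$

The coefficients are integer vectors with entries of absolute value at most $4\mu^4D<W$, so all of them vanish. Thus $\xi_{ji}$ does not depend on $j$. All tests in Step 4 therefore refer to one assignment, which satisfies the program. Blocks that are never tested may be set arbitrarily.

Finally, round all costs down to integers. This lowers $\Phi$ by less than $R$, so the paths with $\Phi\le0$ are exactly those that had $\Phi=0$. $\square$

## 3 Area Knapsack Problem

The goal of this section is to replace the graph by a single knapsack constraint.

In the *Area Knapsack Problem*, or problem (AKP), the items $1,\dots,m$ are divided into $R$ non-empty classes of consecutive items. Item $j$ has an integer vector $(a_j,b_j)$ and an integer cost $c_j$. For a set $X$ of items, $\Phi(X)$ is given by (1), with the items taken in the order of their numbers. A *transversal* contains exactly one item of each class. Given a positive integer $A$, we ask for a transversal $X$ with

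$$\sum_{j\in X}a_j\le A\qquad\text{and}\qquad\Phi(X)\le0 .$$

We say that positive integers $\sigma,\eta$ are *parameters* of the instance if, with $a_0=0$,

$$a_j-a_{j-1}\ge2\eta,\qquad a_j,\ |b_j|,\ A\le\sigma\eta,\qquad |c_j|\le\sigma^2\eta^2. \tag{6}$$

In particular, $m\le\sigma/2$.

**Lemma 4** *Given an instance of problem (APP), let $L$ be the largest of $R$, $V^2$ and a sufficiently large absolute constant. An equivalent instance of problem (AKP) with parameters $\sigma=L^4$ and $\eta=L^5N$ can be found in polynomial time.*

*Proof* We may assume that every layer of arcs is non-empty. Give the vertices of each odd layer distinct labels from $\{0,1,\dots,V-1\}$, and those of each even layer distinct labels from $\{0,V,\dots,(V-1)V\}$. The source and the sink get label 0. Put $M=4\eta$.

Class $r$ has one item for each arc that enters layer $r$. Suppose the arc leads from label $x$ to label $y$, and has vector $(u,v)$ and cost $c$. Define

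$$\alpha=y-x,\qquad\beta=(R-r)y-(R-r+1)x .$$

Then $|\alpha|\le L$ and $|\beta|\le L^2$, and $\alpha$ determines the arc within its class. Provisionally, give the item the vector $(M\alpha+u,\ M\beta+v)$ and the cost

$$c+M^2xy-Mv(x+y)+Mu\big((R-r)y+(R-r+1)x\big)-L^6M^2\alpha, \tag{7}$$

and let the capacity be $M/2$.

Take a transversal, index its data by class, and put $Y_r=\alpha_1+\dots+\alpha_r$. Since $|\sum u_r|<M/2$, the transversal is feasible if and only if $Y_R\le0$. If $Y_R<0$, the last term of (7) contributes at least $L^6M^2$ in total. All other contributions are $O(L^5M^2)$, so $\Phi>0$.

Now let $Y_R=0$, and put $e_r=Y_r-y_r=Y_{r-1}-x_r$. Writing $\beta_r=(R-r+\frac12)\alpha_r-\frac12(x_r+y_r)$ and summing by parts, we get

$$\begin{aligned}
\sum_{i<r}(\alpha_i\beta_r-\alpha_r\beta_i)&=\sum_r\beta_r(Y_{r-1}+Y_r)\\
&=\frac12\sum_r\big(Y_{r-1}^2+Y_r^2-(x_r+y_r)(Y_{r-1}+Y_r)\big)\\
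&=\sum_r(e_r^2-x_ry_r).
\end{aligned}$$

Hence $\Phi=M^2\sum_re_r^2+O(L^4MN)$, which is positive unless all $e_r$ vanish. They all vanish exactly when $y_r=x_{r+1}$ for every $r<R$, that is, when the chosen arcs form a path.

On a path, the prefix sums of $\alpha$ and $\beta$ are $y_r$ and $(R-r)y_r$. The mixed terms of the second sum in (1) are therefore

$$M\sum_rv_r(x_r+y_r)-M\sum_ru_r\big((R-r)y_r+(R-r+1)x_r\big),$$

and (7) cancels them. Thus the transversal has the same value $\Phi$ as the path.

It remains to secure (6). Add $o_r=4LMr$ to the first coordinate of every item of class $r$, and add $\sum_ro_r$ to the capacity. From the cost of an item of class $r$ with second coordinate $b$, subtract $b(\sum_{i<r}o_i-\sum_{i>r}o_i)$. Neither the feasibility nor the value of a transversal changes.

Number the items by their first coordinates. The classes are now consecutive, and all gaps are at least $M-2N\ge2\eta$. The coordinates and the capacity are $O(L^3M)$, and the costs are $O(L^7M^2)$. This gives (6). $\square$

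## 4 Scheduling with One Non-Availability Interval

We begin with the known results. Lee [11] proves that the resumable problem is NP-hard and solves it in pseudopolynomial time. Agnetis et al. [3] prove NP-hardness of the two-agent problem. By [10, Lemma 4], problem $1|h(1),Res|\sum w_jC_j$ with interval $[s,s+\Delta]$ has the same optimal value as problem $1|C_{MP}\le d|\sum w_jC_j$ with the same jobs and $d=s+\Delta$.

That value is the minimum, over $Y=0,\dots,s$, of the non-resumable optimum for the interval $[Y,Y+\Delta]$. After sorting, each of these optima takes $O(ns)$ time [10, Theorem 1 and Sect. 3.1]. This gives the upper bound $O(n\log n+ns^2)$, for which we claim no novelty.

Under SETH, Subset Sum with $n$ numbers and target $T$ has no $2^{o(n)}T^{1-\delta}$ algorithm [1]. The closest result to ours is due to Bringmann et al. [4]. Under SETH they exclude time $2^{o(n)}T^{q-1-\delta}$ for total weighted completion time on $q$ identical machines, where $T$ is the total processing time. There the exponent 2 requires three machines. As in their reduction, we use jobs of nearly equal length and let the weights control how many are taken from each class.

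### 4.1 Floating Maintenance Period

An optimal schedule has no idle time. The jobs before the maintenance period follow Smith's order of non-decreasing $p_j/w_j$ [13], and so do the jobs after it. Such a schedule is described by its set $E$ of *early* jobs, and it is feasible if their total processing time $p(E)$ is at most $s$.

Identify each job with its vector $(p,w)$, and put $g_0=(\Delta,0)$. Two jobs $i,j$ on the same side of the maintenance period contribute $\min\{p_iw_j,p_jw_i\}$ to the objective. If $j$ is early and $i$ is late, they contribute $p_jw_i$. Up to an easily computed constant, the objective is therefore

$$f(E)=\sum_{x\notin E}\Big(g_0\wedge x+\sum_{y\in E}\max\{0,\ y\wedge x\}\Big). \tag{8}$$

The quadratic part of (8) has the form required in (1), but the linear part is dictated by the jobs. To control it, we place two auxiliary jobs before each item in Smith's order.

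**Lemma 5** *Fix $0<\varepsilon\le1/8$. Given an instance of problem (AKP) with parameters $\sigma,\eta$, one can construct in $\sigma^{O(1)}\eta$ time a threshold and an instance of problem $1|C_{MP}\le d|\sum w_jC_j$ with $3m$ jobs and $U=O(\sigma^{29}\eta^{1+\varepsilon})$. Its optimal value is below the threshold if and only if the given instance has a positive answer.*

*Proof* We may assume that $\sigma$ exceeds a large absolute constant.

*Constants.* Put

$$\gamma=\sigma^2,\qquad K=\sigma^5,\qquad T=\sigma^8\eta,\qquad\Delta=\sigma^{13}T .$$

Let $J$ be the sum over all items $j$ of the number of divisors of $T+a_j$, and let $Q=mJ$. Choose an integer $\Omega\in[Q\Delta,Q\Delta+J]$ such that

$$\gcd(T+a_j,\ \Omega+Qb_j)\le J\qquad\text{for all } j. \tag{9}$$

This is possible because each pair of an item $j$ and a divisor of $T+a_j$ greater than $J$ excludes at most one of the $J+1$ candidates.

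Let $\theta=\lfloor mK\Omega/\Delta\rfloor$. From now on, a vector $(p,\omega)$ stands for the job with processing time $p$ and weight $\omega+\theta p$. We call $\omega$ its *reduced weight*. This change of coordinates preserves $\wedge$, so (8) remains valid with $g_0=(\Delta,-\theta\Delta)$.

*Jobs.* Put $g=(T,\Omega)$ and $h_j=(a_j,Qb_j)$. For every item $j$ create a *main* job $g_j$ and two *auxiliary* jobs $e_j,l_j$:

$$g_j=g+h_j,\qquad e_j=K\,(T+a_j-\eta,\ \Omega),\qquad l_j=e_j-\gamma g+z_j-z_{j-1}.$$

Here $z_0=0$, and the integer vectors $z_1,\dots,z_m$ are chosen below. With $E_0=\{e_1,\dots,e_m\}$, set

$$s=p(E_0)+RT+A .$$

*Choice of $z_j$.* Let $r_j=h_j\wedge g=\Omega a_j-Qb_jT$. Then $|r_j-\Omega a_j|\le\Omega\eta/\sigma^{12}$, and

$$g_i\wedge g_j=r_i-r_j+h_i\wedge h_j,\qquad h_i\wedge h_j=O(\Omega\eta/\sigma^{19})\qquad(i,j\ge1). \tag{10}$$

For $1\le\rho<R$ let $\pi_\rho=\Omega(a_j-\eta)$, where $j$ is the first item of class $\rho+1$. Define

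$$\phi_j(\rho)=(R+1-2\rho)\,r_j+2\sum_{i<\rho}\pi_i\qquad(1\le\rho\le R).$$

Let $\rho_j$ be the class of item $j$. The difference $\phi_j(\rho+1)-\phi_j(\rho)=2(\pi_\rho-r_j)$ is at most $-\Omega\eta$ for $\rho<\rho_j$, and at least $\Omega\eta$ for $\rho\ge\rho_j$. Hence

$$\phi_j(\rho)\ge\phi_j(\rho_j)+\Omega\eta\qquad(\rho\ne\rho_j). \tag{11}$$

Put

$$v_0=g_0+\sum_ie_i,\qquad y_j=\sum_{1\le i<j}g_i-j\gamma g .$$

By the choice of $\theta$, both entries of $v_0$ lie in $[0,2\Delta]$. By (9), there is an integer $\epsilon_j\in[0,J)$ for which

$$\psi_j=Qc_j-\phi_j(\rho_j)-h_j\wedge v_0-g_j\wedge y_j+\epsilon_j$$

is divisible by the greatest common divisor of the entries of $g_j$. Let $z_j$ be an integer solution of $g_j\wedge z_j=\psi_j$ whose first entry lies in $[0,T+a_j)$.

The first four terms of $\psi_j$ are $O(\Omega\eta)$, $O(\sigma^2\Omega\eta)$, $O(\sigma\Omega\eta)$ and $O(\sigma^4\Omega\eta)$, respectively. Moreover, $z_j=\tau g_j+(0,\psi_j/(T+a_j))$ for some $\tau\in[0,1)$. It follows that

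$$z_j=(O(T),O(\Omega)),\qquad g_i\wedge z_j=O(\sigma^4\Omega\eta)\qquad(i,j\ge1). \tag{12}$$

In particular, $l_j$ has processing time at least $(K-2\gamma)T$, and its reduced weight lies between $(K-2\gamma)\Omega$ and $(K-\gamma/2)\Omega$. All processing times, reduced weights and weights are thus positive integers.

*Smith's order.* By (6) and (10), $g_j\wedge g_i>0$ for $1\le i<j$. Next,

$$g_i\wedge e_j=K\big(\Omega(a_i-a_j+\eta)-Qb_i(T+a_j-\eta)\big).$$

This number is at least $K\Omega\eta/2$ for $i\ge j$, and at most $-K\Omega\eta/2$ for $i<j$. By (12), replacing $e_j$ by $l_j$ changes it by $O(\sigma^4\Omega\eta)$. Since $K=\sigma^5$, the sign is preserved.

*Regular sets.* Call $E$ *regular* if it consists of $E_0$ and the main jobs of a set $X$ of exactly $R$ items. Such a set is feasible if and only if $\sum_{j\in X}a_j\le A$. The signs just determined turn (8) into

$$f(E)=f(E_0)+\sum_{j\in X}g_j\wedge v_j+\sum_{i,j\in X,\ i<j}g_i\wedge g_j,$$

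where

$$v_j=g_0+\sum_{i>j}e_i+\sum_{i\le j}l_i+\sum_{1\le i<j}g_i=v_0+y_j+z_j .$$

By the choice of $z_j$,

$$g_j\wedge v_j=g\wedge v_0+Qc_j-\phi_j(\rho_j)+\epsilon_j .$$

Let $\mathrm{rk}(j)$ be the position of $j$ in $X$. The terms $r_i-r_j$ from (10) sum to $\sum_{j\in X}(R+1-2\,\mathrm{rk}(j))\,r_j$. Consequently

$$f(E)=C+Q\,\Phi(X)+\sum_{j\in X}\big(\phi_j(\mathrm{rk}(j))-\phi_j(\rho_j)\big)+\sum_{j\in X}\epsilon_j, \tag{13}$$

where $C=f(E_0)+R\,(g\wedge v_0)-2\sum_{\rho=1}^R\sum_{i<\rho}\pi_i$ does not depend on $X$.

The last sum in (13) lies in $[0,Q)$, and $Q|\Phi(X)|\le Q\sigma^4\eta^2\le\Omega\eta/\sigma^{17}$. If $X$ is not a transversal, then $\mathrm{rk}(j)\ne\rho_j$ for some $j\in X$, and (11) gives $f(E)\ge C+Q$. For a transversal the middle sum vanishes. Thus a regular set has $f(E)<C+Q$ if and only if $X$ is a transversal with $\Phi(X)\le0$.

*Other sets.* We have $s<(mK+R+1)T<(m+1)(K-2\gamma)T$, so a feasible set contains at most $m$ auxiliary jobs. If these are not exactly the jobs of $E_0$, the total reduced weight of the set is at most $(mK-\gamma/2+2m)\Omega$. If they are, then the set contains at most $R$ main jobs, because $A<T$.

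Each main job has reduced weight within $\Omega/\sigma^{20}$ of $\Omega$. Hence a feasible set that is not regular has reduced weight at most $(mK+R-\frac34)\Omega$. Every regular set, feasible or not, has reduced weight at least $(mK+R-\frac14)\Omega$.

By (8), $f(E)$ is $\Delta$ times the reduced weight of the late jobs, plus a non-negative remainder. The total processing time is $O(\sigma^6T)$, while $\theta\Delta$ and the total reduced weight are $O(\sigma^6\Omega)$. The remainder is therefore $O(\sigma^{12}\Omega T)=O(\Delta\Omega/\sigma)$.

It follows that a feasible set that is not regular costs at least $\Delta\Omega/4$ more than any regular set. Regular sets cost at least $C-\Omega\eta$ by (13), so such a set costs more than $C+Q$. Thus $C+Q$ is the required threshold for $f$.

*Size.* An integer $x$ has $O(x^\varepsilon)$ divisors [7, Theorem 315], so $Q=O(\sigma^3\eta^\varepsilon)$. Since $\theta\le\sigma^6Q$, all processing times, all weights and $d$ are $O(\sigma^{26}Q\eta)$. We find $J$ by trial division up to square roots, $\Omega$ by testing all candidates, and $z_j$ by Euclid's algorithm. This takes $\sigma^{O(1)}\eta$ time. $\square$

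### 4.2 The Lower Bound

**Theorem 1** *Let $0<\delta\le1$. Suppose that the optimal value of problem $1|h(1),Res|\sum w_jC_j$ or of problem $1|C_{MP}\le d|\sum w_jC_j$ can be computed in $n^{O(1)}U^{2-\delta}$ time. Then satisfiability of branching programs with $\nu$ variables and $\mu$ arcs can be decided in $\mu^{O(1)}2^{(1-\delta/4)\nu}$ time. In particular, no such scheduling algorithm exists under Hypothesis (BP), or under SETH.*

*Proof* The two problems have equal optimal values, so it suffices to consider the second. Let the algorithm take $O(n^cU^{2-\delta})$ time.

For a constant $k$, apply Lemmas 3 and 4 to the given program. We obtain $\sigma\le\mathrm{poly}(\mu)B^{24}$ and $\eta\le\mathrm{poly}(\mu)B^{k+30}$. Now apply Lemma 5 with $\varepsilon=1/(k+30)$. The scheduling instance has $n\le\mathrm{poly}(\mu)B^{24}$ jobs. Both $U$ and the construction time are at most $\mathrm{poly}(\mu)B^{k+c_0}$, where $c_0$ does not depend on $k$.

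One call of the algorithm decides satisfiability. The total time is at most

$$\mathrm{poly}(\mu)\,B^{(2-\delta)k+24c+2c_0}.$$

Choose $k$ with $\delta k/2\ge24c+2c_0$. Since $B^{2k}\le2^{\nu+2k}$, the time is $\mu^{O(1)}2^{(1-\delta/4)\nu}$. $\square$

The reduction is deterministic and makes one call, so the theorem also holds when both algorithms are randomized. Treating the maintenance period as the only job of the second agent gives the same bound for the two-agent problem.

## 5 Conclusion

Under Hypothesis (BP), the resumable problem, the floating maintenance problem and the two-agent problem have pseudopolynomial exponent exactly 2. The non-resumable problem has exponent at most 1. In particular, under (BP) the $O(ns)$ algorithm that [10] derives from the symmetric quadratic knapsack problem cannot be extended to the other applications in that paper, even at the cost of any polynomial in $n$.

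Three questions remain open. Our bound allows an arbitrary polynomial in $n$, but it does not exclude time $2^{o(n)}U^{2-\delta}$. It does not decide whether the factor $n$ in $O(ns^2)$ is needed. Finally, our instances have large weights as well as large processing times, and the exact trade-off between the two is not determined here.
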